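# Beyond the Secure Sketch Limit: Authentication and Privacy Across Many Noisy Biometric Enrollments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a biometric that is enrolled at $u$ devices, in the framework of Wang, Rane, Draper and Ishwar. An adversary compromises all devices but one and attacks the last. The *total security* is $u$ times the exponent of the probability of successful attack. When enrollments are no noisier than probes, the total security of fuzzy commitment, of secure sketches, and of every other system that recovers its enrollment is at most the mutual information rate between an enrollment and a probe. We show that other systems can exceed this limit by an unbounded factor.

In the binary symmetric model, let $\delta$ be the correlation between the probe and the underlying biometric. For every enrollment crossover probability below $1/2$ and all sufficiently large $u$, we construct a system with total security at least $\delta^3/750$. If enrollment and probe use the same sensor, sketches achieve at most $\delta^4$. The privacy leakage of the new system is within a factor of 17 of the least possible for this guarantee. A second construction, also for large $u$ and a common sensor, exceeds the limit when two measurements disagree in 25% to 30% of their positions. Finally, for each fixed $u\ge2$ we design a non-binary common-sensor model in which every device asymptotically retains half of the mutual information. No common-sensor model allows a larger fraction.

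## I. Introduction

A person can choose a new password for every service, but has only a few biometrics to share among all of them. One fingerprint or iris is therefore likely to be enrolled at many access control devices, each of which takes its own noisy measurement. Some of these devices will be compromised. The stolen data then threatens the user's privacy, and it also helps the thief to impersonate the user at the remaining devices.

Wang, Rane, Draper and Ishwar [1] gave a general framework for such linkage attacks. Within it they analyzed fuzzy commitment [2] and secure sketches [3] built from linear codes. They left open the tradeoff between privacy leakage and successful attacks when several devices are fully compromised, and they proposed to approach it through the joint design of parity check matrices. We ask how much is lost by restricting the design to these two architectures.

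For a single device, nothing is lost in security. The best false acceptance exponent is the mutual information between enrollment and probe, and key-based systems attain it [4]. When enrollments are no noisier than probes, a short argument shows that sketches at several devices must share this same quantity among themselves. It is tempting to regard it as a security budget fixed by the sensor. We give three constructions which show that it is not.

1. In the binary model of [1], a device can keep only those blocks of its enrollment that happen to be Hadamard codewords. With enough devices, this gives total security of order at least $\delta^3$ and order-optimal privacy. With a common sensor, the gain over sketches is unbounded as $\delta\to0$ (Theorem 2).
2. With a common sensor and enough devices, hashed Hadamard projections give a small but strict gain at moderate noise (Theorem 3).
3. In a specially designed common-sensor model, each of $u$ devices asymptotically keeps one half of the mutual information, where sketches keep at most a fraction $1/u$. One half is optimal (Theorem 4).

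Reuse of a biometric has mostly been studied through secret key generation. Lai, Ho and Poor [5] treat several systems that enroll the same noiseless measurement. Kusters and Willems [6] show that repeated noisy enrollments increase the total key rate, but their decoder has access to the helper data of earlier enrollments. The closest model is that of Günlü [7], who gives inner and outer bounds for independent keys when each decoder sees only its own helper data, as a device does here. Attacks on one device with memoryless side information are analyzed in [8], [9]. To our knowledge, no earlier system of stand-alone devices with a common sensor has been shown to exceed the single-enrollment mutual information in total.

Several of our ingredients come from other settings. The upper bounds use Maurer's hypothesis testing argument [10]. The first construction relies on the fact that an adversary may be well informed and still unable to simulate a legitimate observation. This is the *simulatability* condition of Maurer and Wolf [11]; see also [12]. Discarding all but a few blocks recalls advantage distillation [13], although our devices cannot interact. We analyze it by a discrete integration by parts that is familiar from spin systems [14]. The second construction combines signature sequences meeting the Welch bound [15] with distributed random binning [7], [16]. The third is related to the use of orthogonality over finite fields to produce non-extractable mutual information [17].

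Section II describes the framework and the limits against which we compare. Section III presents the three systems, and Section IV states and discusses their performance. Section V concludes. The proofs are in the appendices.

## II. A Framework for Multiple Biometric Systems

### A. Model of the Devices

**Biometric Measurement Model:** The underlying biometric $\mathbf A_0$ is a random variable on a finite set. The enrollments $\mathbf A_1,\dots,\mathbf A_u$ and the probe $\mathbf B$ take values in finite sets and are conditionally independent given $\mathbf A_0$. All enrollments pass through the same channel. We speak of a *common sensor* if the probe also passes through that channel.

Except in Sections III-C and IV-C, our constructions use the *binary model* of [1], with bits written as signs. Here $\mathbf A_0$ is uniform on $\{\pm1\}^n$. The enrollment and probe channels are binary symmetric, with crossover probabilities $p_1,\alpha\in[0,1/2)$. We put

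$$\eta=1-2p_1,\qquad \delta=1-2\alpha .$$

An enrollment and a probe then differ in each position with probability $p=(1-\eta\delta)/2$, and $I(\mathbf A_1;\mathbf B)=n(1-h_b(p))$. Throughout, $h_b$ is the binary entropy function and $\log$ has base 2.

**Enrollment:** Using private randomness, device $j$ maps $\mathbf A_j$ to stored data $\mathbf S_j$ and a key $\mathbf K_j$, which may be null. We write $V_j=(\mathbf S_j,\mathbf K_j)$ and $V^j=(V_1,\dots,V_j)$.

**Authentication:** Device $j$ is presented with a vector and a key. It accepts or rejects as a function of these and of $\mathbf S_j$.

Our constructions are keyless, but each has a two-factor variant. To protect a binary template $\mathbf Z$, issue a uniform key $(\mathbf K',\mathbf K'')$ and store $(\mathbf Z\oplus\mathbf K',\,\mathbf G,\,\mathbf G\mathbf K'\oplus\mathbf K'')$, where $\mathbf G$ is a uniform binary matrix with $b$ rows. Reject any key that is inconsistent with the last entry. Either factor alone is independent of the biometric. An altered key passes with probability at most $2^{-b}$, so for large $b$ our results carry over.

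### B. Performance Metrics

1. **False Rejection Rate.** $P_{FR}(j)$ is the probability that device $j$ rejects $(\mathbf B,\mathbf K_j)$.
2. **Successful Attack Rate.** $P_{SA}(j)$ is the largest probability of acceptance at device $j$ for an adversary who knows $\mathbf K_j$ and every $V_i$ with $i\ne j$. Only $\mathbf S_j$ is withheld, since no system survives its disclosure [1, Thm. 2].
3. **Total Security.** In the binary model, fix $u$ and consider a sequence of systems with $n\to\infty$ and $\max_jP_{FR}(j)\to0$. Its total security is
$$\min_j\ \liminf_{n\to\infty}\ \frac un\log\frac1{P_{SA}(j)} .$$
Let $T_u$ be the supremum of this quantity over all such sequences, and let $T_\infty=\liminf_{u\to\infty}T_u$.
4. **Privacy Leakage.** The leakage rate is $\limsup_n I(\mathbf A_0;V^u)/n$. It measures what is revealed when every device is compromised.

### C. Limits for Sketches and for General Systems

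We call a sequence of systems *recoverable* if each $\mathbf A_j$ can be computed from $(V_j,\mathbf B)$ with vanishing error probability. The fuzzy commitment and secure sketch systems of [1] are recoverable, because their codes correct the noise between enrollment and probe.

The following baseline uses only standard arguments. Put

$$\sigma_j=(1-P_{FR}(j))\log\frac1{P_{SA}(j)}-1 .$$

**Theorem 1.** *Every system of $u\ge2$ devices satisfies the following.*

*(i) $\sum_j\sigma_j\le I(\mathbf B;V^u)$.*

*(ii) If the probe channel is a degraded version of the enrollment channel, then*
$$\textstyle\sum_j\sigma_j\le I(\mathbf A_1;\mathbf B)+H(\mathbf A_1\mid V_1,\mathbf B).$$

*(iii) With a common sensor, $\sigma_1+\sigma_2\le I(\mathbf A_1;\mathbf B)$.*

The proof is in Appendix A. We record its consequences for the binary model. If $p_1\le\alpha$, then part (ii) and Fano's inequality show that recoverable systems obey

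$$\text{total security}\ \le\ 1-h_b(p)\ \le\ \eta^2\delta^2 . \tag{1}$$

We call $1-h_b(p)$ the *secure sketch limit*. No joint design of the codes in [1] can pass it, and neither can nonlinear sketches.

For arbitrary systems we use the strong data processing inequality [18]. In the binary model it states that $I(\mathbf B;V)\le\delta^2I(\mathbf A_0;V)$ whenever $V-\mathbf A_0-\mathbf B$ is a Markov chain. Part (i) therefore gives

$$T_u\le1-h_b(\alpha)\le\delta^2,\qquad \text{leakage rate}\ \ge\ \frac{\text{total security}}{\delta^2}. \tag{2}$$

Recoverable systems also pay a large price in privacy. By the same Markov chain and Fano's inequality,

$$I(\mathbf A_0;V^u)\ge I(\mathbf A_0;V^u\mid\mathbf B)\ge I(\mathbf A_0;\mathbf A_1,\dots,\mathbf A_u\mid\mathbf B)-o(n). \tag{3}$$

The rate on the right tends to $h_b(\alpha)$ as $u\to\infty$.

## III. System Constructions

### A. Systems based on Codeword Selection

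Let $k\ge\max\{2,\eta^{-2}\}$ be a power of two, and put $\varepsilon=k^{-1/2}$. Let $\mathcal H\subset\{\pm1\}^k$ be the set of rows of a Hadamard matrix, and let $\mathcal C=\{\pm h:h\in\mathcal H\}$. Fix $\lambda>0$ and suppose that $u\ge\lambda2^k$. All devices follow the same procedure.

**Enrollment:** The device flips each bit of its enrollment independently with probability $(1-\varepsilon/\eta)/2$. This lowers the correlation with $\mathbf A_0$ to $\varepsilon$. It cuts the result into $N=\lfloor n/k\rfloor$ blocks. A block that lies in $\mathcal C$ is kept with probability $\lambda2^k/u$, and all other blocks are discarded. The device stores the kept blocks and their positions.

For $v\in[-1,1]^k$, define

$$\ell_v(x)=\prod_{l=1}^k(1+\varepsilon v_lx_l).$$

If a block of $\mathbf A_0$ equals $x$, the device stores the codeword $c$ in that position with probability $(\lambda/u)\ell_c(x)$. The overall probability of keeping a block is $R=2k\lambda/u$.

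**Authentication:** For each stored codeword $c$, the device takes the corresponding block $d$ of the presented vector and computes $\operatorname{sgn}\langle c,d\rangle$, with $\operatorname{sgn}0=0$. It accepts if these scores sum to at least $\frac23\delta RN$.

### B. Systems based on Hashed Projections

Let $k\le m\le u$, and let $(h_{il})$ consist of the first $k$ columns of an $m\times m$ Hadamard matrix. Cut the positions into blocks of length $k$. Assign to each block an ordered $m$-tuple of distinct devices, using all tuples equally often. A bounded number of leftover positions is ignored.

**Enrollment:** The $i$th device assigned to a block computes the integer

$$U_i=\sum_{l=1}^kh_{il}a_l, \tag{4}$$

where $a$ is that block of its own enrollment. Let $Y_j$ be the list of integers computed by device $j$. If $Y_j$ is atypical, the device stores a failure symbol and rejects every input. Otherwise it stores a hash of $Y_j$, divided into a *helper string* and a *tag*. Appendix D specifies typicality and the two lengths.

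**Authentication:** The device estimates $Y_j$ from the helper string and the presented vector by Slepian–Wolf decoding. It accepts if the estimate has the stored tag.

### C. Systems based on a Pair of Bilinear Forms

Here we design the measurement model as well. Let $r=u+1$, let $D=r^2$, and let $q>r$ be prime. Fix a nondegenerate alternating form $\omega$ on $\mathbb F_q^{2D}$. A vector $x\in(\mathbb F_q^{2D})^r$ consists of segments $x^{(1)},\dots,x^{(r)}$. Call $x$ and $y$ *compatible* if

$$\sum_{k=1}^r\omega(x^{(k)},y^{(k)})=0\quad\text{and}\quad\sum_{k=1}^rk\,\omega(x^{(k)},y^{(k)})=0 .$$

The biometric $\mathbf A_0=(x_1,\dots,x_r)$ is uniform on the set $\Omega$ of pairwise compatible $r$-tuples. Every measurement is a linear combination of $x_1,\dots,x_r$ with fresh uniform coefficients. Thus the sensor is common, and any two measurements are compatible.

**Enrollment:** Device $j$ stores $\mathbf A_j$ with its $j$th segment deleted.

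**Authentication:** Device $j$ accepts $d$ if some segment of $d$ other than the $j$th is nonzero and

$$\sum_{k\ne j}(k-j)\,\omega\big(\mathbf A_j^{(k)},d^{(k)}\big)=0 . \tag{5}$$

## IV. Linkage Resistance and Privacy Properties

### A. An Unbounded Gain in the Binary Model

The intuition behind codeword selection is as follows. The normalized Hadamard coefficients of a block of $\mathbf A_0$ resemble independent standard Gaussian variables. A stored codeword indicates that one coefficient is shifted by a full standard deviation, however noisy the enrollment was. A legitimate probe agrees with the sign of this shift with an advantage of order $\delta$.

The compromised devices say a good deal about a fraction of order $\lambda$ of the coefficients, and almost nothing about the rest. The adversary's advantage should thus be of order $\lambda$, which permits $\lambda$ of order $\delta$. If the same amount of information were spread evenly over the coefficients, the advantage would be of order $\sqrt\lambda$. That would restrict $\lambda$ to order $\delta^2$.

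The coefficients are not in fact independent, and the absence of a stored codeword also carries information. The following lemma accounts for both effects. For $X$ uniform on $\{\pm1\}^k$ and any observation $W$, define the advantage

$$a(W)=\frac1{2k}\sum_{h\in\mathcal H}\mathbb E\,\Big|\,\mathbb E\big[\ell_h(X)-\ell_{-h}(X)\mid W\big]\Big| .$$

**Lemma 1.** *Fix $0<\lambda\le1/225$. Given $X$, let $W=(W_c)_{c\in\mathcal C}$ consist of independent Poisson variables with means $\lambda\ell_c(X)$. Then $a(W)\le32\lambda$ for all sufficiently large powers of two $k$.*

The lemma is proved in Appendix B. It leads to our main result, which is proved in Appendix C.

**Theorem 2.** *In the binary model, let $p_1,\alpha\in[0,1/2)$ and $0<\lambda\le\delta/225$. There is a block length $k$ such that, for all sufficiently large $u$, codeword selection has total security at least $0.3\,\lambda\delta^2$ and leakage rate at most $5\lambda$. Consequently:*

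*(i) $T_\infty\ge\delta^3/750$, whatever the value of $p_1$.*

*(ii) With a common sensor,*
$$\frac{T_\infty}{1-h_b(p)}\ \ge\ \frac1{750\,\delta}.$$

*(iii) For $0<T\le\delta^3/750$ and all sufficiently large $u$, the infimum of the leakage rate over all systems with total security at least $T$ lies between $T/\delta^2$ and $17\,T/\delta^2$.*

By part (ii), no constant multiple of the secure sketch limit bounds general systems in the model of [1]. Privacy improves at the same time. With a common sensor, small $\delta$ and many devices, (1) and (3) show that recoverable systems leak nearly the whole biometric and obtain total security at most $\delta^4$. Codeword selection with $\lambda=\delta/225$ leaks at most a fraction $\delta/45$ and obtains at least $\delta^3/750$.

Since all devices run the same procedure, no joint design is needed. The bound on $P_{SA}$ continues to hold if more devices enroll, provided that the compromised set is fixed and has at most $u-1$ members.

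The result has two limitations. The number of devices it requires is at least $\lambda2^k$, which is exponential in $\eta^{-2}$. Also, with our unoptimized constants, part (ii) shows a gain only at very high noise.

### B. A Gain at Moderate Noise

The second construction shows that the limit (1) can be passed without extreme noise. Its analysis begins with a statement about arbitrary block features.

**Lemma 2.** *Let $U_1,\dots,U_m$ be functions of $m$ distinct enrollments of one block of length $k$, and let $B$ be the probe of that block. Then*

$$T_\infty\ \ge\ \frac1k\Big[H(U_1,\dots,U_m)-\sum_{i=1}^mH(U_i\mid B)\Big].$$

The right-hand side is the key rate that distributed random binning would suggest. An attack exponent requires more work, because rare dependencies among the enrollments also contribute to $P_{SA}$. Spreading the blocks over many devices makes this contribution negligible. The proof is in Appendix D.

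Let $J(s)=I(X;\sqrt s\,X+Z)$, where $X$ is a uniform sign and $Z$ is an independent standard Gaussian variable. This is the capacity of the binary-input Gaussian channel.

**Theorem 3.** *In the binary model with a common sensor and $0<p<1/2$, put $\rho=1-2p$. For every $s\ge\rho/(1-\rho)$,*

$$T_\infty\ \ge\ J(s)-\frac{s(1-\rho)}{2\rho}\log(1+\rho). \tag{6}$$

*In particular, $T_\infty\ge1-h_b(p)+0.003$ for all $p\in[0.25,0.30]$.*

The theorem is proved in Appendix E. As an example, at $p=0.25$ no recoverable system has total security above $0.1888$, whereas hashed projections reach $0.1934$.

### C. The Largest Gain with a Common Sensor

By Theorem 1(iii), a common sensor never allows two devices both to keep more than half of $I(\mathbf A_1;\mathbf B)$, up to lower-order terms. One might expect the fraction to keep falling as more devices are compromised. The third construction shows that it need not fall at all.

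**Theorem 4.** *Fix $u\ge2$. As $q\to\infty$, the model and system of Section III-C satisfy, for every $j$,*

$$I(\mathbf A_1;\mathbf B)\le2\log q+o(1),\qquad P_{FR}(j)\to0,\qquad P_{SA}(j)\le\frac{1+o(1)}q .$$

The proof is in Appendix F. Each device thus has $\sigma_j\ge(\frac12-o(1))\,I(\mathbf A_1;\mathbf B)$ after all the others are compromised. This matches Theorem 1(iii), which also shows that $I(\mathbf A_1;\mathbf B)\sim2\log q$.

An enrollment in this model has $O(\log q)$ bits. For a recoverable system, Fano's inequality therefore gives $H(\mathbf A_1\mid V_1,\mathbf B)=o(\log q)$. By Theorem 1(ii), its weakest device keeps a fraction at most $1/u+o(1)$. Hence $u/2$ is exactly the largest asymptotic factor by which a common-sensor system can exceed the mutual information in total.

**Table I. Comparison for a common sensor. The first three rows are for large $u$.**

| Quantity | Recoverable systems | Section III | Any system |
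|---|---|---|---|
| Total security, binary model | $\le\delta^4$ | $\ge\delta^3/750$ | $\le\delta^2$ |
| Leakage rate at total security $T\le\delta^3/750$ | $\ge h_b(\alpha)-o(1)$ | $\le17T/\delta^2$ | $\ge T/\delta^2$ |
| Total security, $p=0.25$ | $\le0.1888$ | $\ge0.1934$ | $\le0.40$ |
| Limiting fraction of $I(\mathbf A_1;\mathbf B)$ per device, bilinear model | $\le1/u$ | $1/2$ | $\le1/2$ |

## V. Conclusions

We have shown that the mutual information between enrollment and probe does not limit the total security of a reused biometric. In the binary model of [1] with a common sensor and many devices, systems that give up recovery of the enrollment can outperform every fuzzy commitment or secure sketch system. The gain is strict for $p\in[0.25,0.30]$ and unbounded as $p\to1/2$, and the high-noise construction has order-optimal privacy. Over all common-sensor models, the largest possible gain relative to the mutual information is asymptotically $u/2$.

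We have not determined $T_\infty$ in the binary model. With a common sensor it lies between $\delta^3/750$ and $\delta^2$. It also remains open whether sketches can be beaten at low noise, and how few devices suffice for a large gain.

## Appendix A: Proof of Theorem 1

Let $\mathbf D$ be any random variable such that $(\mathbf D,V_j)$ has the same law as $(\mathbf B,V_j)$. The adversary can draw $\mathbf D'$ from the conditional law of $\mathbf D$ given $V^{j-1}$ and present it together with $\mathbf K_j$.

The divergence between the laws of $(\mathbf D,V^j)$ and $(\mathbf D',V^j)$ is $I(\mathbf D;V_j\mid V^{j-1})$. Acceptance has probability $1-P_{FR}(j)$ under the first law and at most $P_{SA}(j)$ under the second. Data processing gives

$$\sigma_j\le I(\mathbf D;V_j\mid V^{j-1}). \tag{A.1}$$

(i) Take $\mathbf D=\mathbf B$ and sum over $j$.

(ii) For $j=1$ take $\mathbf D=\mathbf B$. For all $j\ge2$, take $\mathbf D$ to be the output of the degrading channel with input $\mathbf A_1$. Then

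$$\sum_j\sigma_j\le I(\mathbf B;V_1)+I(\mathbf D;V_2,\dots,V_u\mid V_1)\le I(\mathbf B;V_1)+H(\mathbf A_1\mid V_1).$$

Since $V_1-\mathbf A_1-\mathbf B$ is a Markov chain, the right-hand side equals $I(\mathbf A_1;\mathbf B)+H(\mathbf A_1\mid V_1,\mathbf B)$.

(iii) Take $\mathbf D=\mathbf A_2$ for $j=1$ and $\mathbf D=\mathbf A_1$ for $j=2$. Since $V_2$ is generated from $\mathbf A_2$ alone,

$$\sigma_1+\sigma_2\le I(\mathbf A_2;V_1)+I(\mathbf A_1;\mathbf A_2\mid V_1)=I(\mathbf A_1;\mathbf A_2)=I(\mathbf A_1;\mathbf B).\qquad\blacksquare$$

## Appendix B: Proof of Lemma 1

All limits are for $k\to\infty$ with $\lambda$ fixed. Recall that $k\varepsilon^2=1$. Write $\ell_v$ for $\ell_v(X)$, and let $\ell_v^{(l)}$ be the same product without its $l$th factor. Then

$$\ell_v^{(l)}=\ell_v-\varepsilon v_lX_l\,\ell_v^{(l)}. \tag{B.1}$$

We have $\mathbb E\ell_v^2\le(1+\varepsilon^2)^k$ and $\mathbb E\ell_v^4\le(1+6\varepsilon^2+\varepsilon^4)^k$. Hence

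$$\|\ell_v\|_2\le e^{1/2},\qquad\|\ell_v\|_4\le e^{3/2}, \tag{B.2}$$

and the same bounds hold for $\ell_v^{(l)}$.

*Step 1: An identity for the posterior.* The likelihood of $W$ is proportional to $\prod_c\ell_c^{W_c}e^{-\lambda\ell_c}$. Put $\varepsilon'=\operatorname{artanh}\varepsilon=\varepsilon+O(\varepsilon^3)$. Given $W$ and the other coordinates $X_{-l}$, half the natural log-odds of $X_l$ equals

$$\theta_l=\sum_{c\in\mathcal C}c_l\big(\varepsilon'W_c-\lambda\varepsilon\,\ell_c^{(l)}\big).$$

Let $\tau_l=\tanh\theta_l$, so that $\mathbb E[X_l\mid W,X_{-l}]=\tau_l$. For every function $G$ of $(W,X_{-l})$,

$$\mathbb E[X_lG\mid W]=\mathbb E[\tau_lG\mid W]. \tag{B.3}$$

Differentiating $\ell_{th}$ with respect to $t$ gives

$$\ell_h-\ell_{-h}=\int_{-1}^1\varepsilon\sum_lh_lX_l\,\ell_{th}^{(l)}\,dt .$$

We apply (B.3), then (B.1), and then (B.3) again with $G=\tau_l\ell_{th}^{(l)}$. The result is

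$$\mathbb E[\ell_h-\ell_{-h}\mid W]=\int_{-1}^1\mathbb E\Big[\varepsilon\langle h,\tau\rangle\,\ell_{th}-t\varepsilon^2\sum_l\tau_l^2\,\ell_{th}^{(l)}\ \Big|\ W\Big]dt . \tag{B.4}$$

*Step 2: Moment bounds.* By (B.1), $\theta=y+r$, where

$$y=\sum_{c\in\mathcal C}c\,(\varepsilon'W_c-\lambda\varepsilon\ell_c),\qquad r_l=\lambda\varepsilon^2X_l\sum_{c\in\mathcal C}\ell_c^{(l)} .$$

Since $|\mathcal C|=2k$, (B.2) gives $\|r_l\|_2\le2e^{1/2}\lambda$ and $\|r_l\|_4\le2e^{3/2}\lambda$. Next,

$$y_l=\varepsilon'\sum_cc_l(W_c-\lambda\ell_c)+\lambda(\varepsilon'-\varepsilon)\sum_cc_l\ell_c .$$

The last term has $L^4$ norm $O(k\varepsilon^3)=o(1)$. Given $X$, the first sum is a signed sum of independent centered Poisson variables. Its conditional fourth moment is $3\Lambda^2+\Lambda$, where $\Lambda=\lambda\sum_c\ell_c$. As $\mathbb E\Lambda=2k\lambda$ and $\mathbb E\Lambda^2\le4ek^2\lambda^2$, we obtain $\mathbb Ey_l^4\le12e\lambda^2+o(1)$.

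Using $\sqrt\lambda\le1/15$, for large $k$ and every $l$ we have

$$\|\theta_l\|_4\le\Big((12e)^{1/4}+\tfrac2{15}e^{3/2}\Big)\sqrt\lambda+o(1)\le3\sqrt\lambda . \tag{B.5}$$

Write $\tau=y+z$, so that $z_l=(\tanh\theta_l-\theta_l)+r_l$. Since $|\tanh\theta-\theta|\le\theta^2/2$,

$$\|z_l\|_2\le\tfrac92\lambda+2e^{1/2}\lambda\le8\lambda . \tag{B.6}$$

*Step 3: Bounding (B.4).* Every codeword other than $\pm h$ is orthogonal to $h$. Therefore

$$\langle h,y\rangle=k\big[\varepsilon'(W_h-W_{-h})-\lambda\varepsilon(\ell_h-\ell_{-h})\big].$$

Conditioning on $X$ and using (B.2),

$$\mathbb E\big[\varepsilon|\langle h,y\rangle|\,\ell_{th}\big]\le k\varepsilon(\varepsilon'+\varepsilon)\lambda\,\mathbb E[(\ell_h+\ell_{-h})\ell_{th}]\le4e\lambda+o(1).$$

Parseval's identity gives $\frac1k\sum_h\langle h,z\rangle^2=\sum_lz_l^2$. By the Cauchy–Schwarz inequality and (B.6),

$$\frac1k\sum_h\mathbb E\big[\varepsilon|\langle h,z\rangle|\,\ell_{th}\big]\le e^{1/2}\Big(\varepsilon^2\sum_l\mathbb Ez_l^2\Big)^{1/2}\le8e^{1/2}\lambda .$$

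Finally, $|\tau_l|\le|\theta_l|$, so (B.2) and (B.5) give

$$\varepsilon^2\sum_l\mathbb E\big[\tau_l^2\ell_{th}^{(l)}\big]\le9e^{1/2}\lambda .$$

Insert these three bounds in (B.4), and note that $\frac12\int_{-1}^1dt=1$ and $\frac12\int_{-1}^1|t|\,dt=\frac12$. This yields

$$a(W)\le\big(4e+\tfrac{25}2e^{1/2}\big)\lambda+o(1).$$

The constant is less than $31.5$. $\blacksquare$

## Appendix C: Proof of Theorem 2

We choose $k$ first, then $u$, and then let $n\to\infty$.

*False rejection.* Suppose that the codeword $c$ is stored for a block, and let $B$ be the probe of that block. The products $c_lB_l$ are then independent signs with mean $\delta/\sqrt k$. By the central limit theorem, the expected score $\beta$ of a kept block tends to $2\Phi(\delta)-1$ as $k\to\infty$, where $\Phi$ is the standard normal distribution function. By concavity,

$$2\Phi(\delta)-1\ge(2\Phi(1)-1)\,\delta>0.68\,\delta .$$

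Fix $k$ so large that $\beta>\frac23\delta$ and Lemma 1 applies. Give discarded blocks the score zero. The $N$ block scores are i.i.d. with mean $R\beta$, so $P_{FR}(j)\to0$.

*Successful attack.* Let $W'$ be what the other $u-1$ devices store about one block $X$. These devices act independently and identically given $X$. The numbers of devices that store each codeword therefore form a sufficient statistic for $X$. For each value of $X$, these numbers converge in total variation, as $u\to\infty$, to the Poisson vector of Lemma 1. Since $k$ is fixed, the functions $\ell_c$ are bounded, and the advantage converges too. For large $u$ we thus have

$$a(W')\le33\lambda\le\delta/6 .$$

Let $s>0$, and let $\phi_d$ be the score of this block at device $j$ when the block $d$ is presented. For $\phi\in[-1,1]$ we have $e^{s\phi}\le\cosh s+\phi\sinh s$. Hence, for every $d$,

$$\mathbb E[e^{s\phi_d}\mid W']\le1+(\cosh s-1)\Pr[\text{kept}\mid W']+\frac{\lambda\sinh s}u\sum_{h}\big|\mathbb E[\ell_h-\ell_{-h}\mid W']\big| .$$

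The right-hand side does not depend on $d$, and its mean is $1+R\,(\cosh s-1+a(W')\sinh s)$.

Given all the compromised data, the blocks at device $j$ are independent. The conditional bounds therefore multiply, whichever vector the adversary presents. Their product consists of independent factors, so its mean also factorizes. Markov's inequality gives

$$P_{SA}(j)\le\exp\Big(-RN\big[\tfrac23\delta s-(\cosh s-1)-\tfrac16\delta\sinh s\big]\Big).$$

Take $s=\delta/2\le1/2$. Then $\cosh s-1\le0.52s^2$ and $\sinh s\le1.05s$, so the bracket exceeds $\delta^2/9$. Since $RN\sim2\lambda n/u$, the total security is at least $2\lambda\delta^2/(9\ln2)>0.3\,\lambda\delta^2$.

*Privacy leakage.* Let $O$ be what one device stores about one block. Bounding divergence by $\chi^2$-divergence and using $\operatorname{Var}\ell_c\le e-1$, we get

$$I(X;O)\le\Big[\frac{2k\lambda}u(e-1)+O(u^{-2})\Big]\log e .$$

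The $O(u^{-2})$ term comes from the outcome that the block is discarded. By conditional independence, $I(\mathbf A_0;V^u)\le uN\,I(X;O)$. The leakage rate is thus at most $2\lambda(e-1)\log e+O(1/u)$, which is below $5\lambda$ for large $u$.

*Consequences.* Part (i) is the case $\lambda=\delta/225$. Part (ii) follows from $1-h_b(p)\le\delta^4$. For part (iii), take $\lambda=T/(0.3\,\delta^2)$ for the upper bound and use (2) for the lower bound. $\blacksquare$

## Appendix D: Proof of Lemma 2

We use the system of Section III-B with the given features in place of (4). Put

$$H_0=H(U_1,\dots,U_m),\qquad H_1=\sum_iH(U_i),\qquad H_B=\sum_iH(U_i\mid B).$$

We may assume that $\Delta=H_0-H_B$ is positive. Fix $0<\zeta<\Delta/3$. Let $N$ be the number of blocks, and let $M=N/u$. Each $Y_j$ consists of $M$ copies of each feature, all taken from different blocks.

Call $Y_j$ typical if $P(Y_j)\le2^{-M(H_1-\zeta)}$. The hashes are independent, uniformly random functions with $r=\lfloor M(H_0-2\zeta)\rfloor$ output bits. The first $\lceil M(H_B+\zeta)\rceil$ bits form the helper string. The remaining $t\ge M(\Delta-3\zeta)-2$ bits form the tag. By the law of large numbers and the Slepian–Wolf binning argument [20], the false rejection rates, averaged over the hashes, tend to zero.

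*Step 1: Dependence among the devices.* For a set $\mathcal J$ of devices, let

$$\imath_{\mathcal J}=\log\frac{P(Y_{\mathcal J})}{\prod_{j\in\mathcal J}P(Y_j)} .$$

Let $\mathcal G$ be the event that $\imath_{\mathcal J}\le|\mathcal J|M(H_1-H_0+\zeta)$ for every $\mathcal J$. We claim that

$$\Pr[\mathcal G^c]\le2^ue^{-\kappa N}\quad\text{for some }\kappa>0\text{ that does not depend on }u. \tag{D.1}$$

The variable $\imath_{\mathcal J}$ is a sum of $N$ independent terms, one for each block. Each term is bounded in absolute value by a constant $G\ge1$ that depends only on the law of the features. A term vanishes unless at least two members of $\mathcal J$ are assigned to its block.

If the members of $\mathcal J$ occupy the set $I$ of places in a block's tuple, the term has mean

$$\sum_{i\in I}H(U_i)-H(U_I)\le\sum_{i\in I}\big[H(U_i)-H(U_i\mid U_1,\dots,U_{i-1})\big].$$

Each place is occupied by a member of $\mathcal J$ in exactly $|\mathcal J|M$ blocks. Hence $\mathbb E\,\imath_{\mathcal J}\le|\mathcal J|M(H_1-H_0)$.

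Let $w=|\mathcal J|/u$ and $w_0=\zeta/(Gm^2)$. At most $m^2w^2N$ terms are nonzero. If $w\le w_0$, it follows that $\imath_{\mathcal J}\le\zeta wN=\zeta|\mathcal J|M$ with certainty. If $w>w_0$, Hoeffding's inequality shows that $\imath_{\mathcal J}$ exceeds its mean by $\zeta wN$ with probability at most $\exp(-\zeta^2w_0^2N/(2G^2))$. This proves (D.1).

*Step 2: Hashing.* For a set $\Theta$ of devices, let $\mu_\Theta$ be the law of $Y_\Theta$ restricted, without normalization, to the event that $\mathcal G$ holds and $\Theta$ is the set of devices with typical lists. By the definitions of $\mathcal G$ and of typicality, $\mu_\Theta$ has the following property with $K=1$:

$$\text{for every }\mathcal J\subseteq\Theta,\text{ all point masses of the }\mathcal J\text{-marginal are at most }K2^{-r|\mathcal J|}. \tag{D.2}$$

Suppose that a measure satisfies (D.2), and replace its coordinate $j$ by a fresh random hash of that coordinate. Marginals with $j\notin\mathcal J$ are unchanged. If $j\in\mathcal J$, each new point mass is a sum of independent nonnegative terms, each at most $K2^{-r|\mathcal J|}$. By (D.2) for $\mathcal J\setminus\{j\}$, the mean of this sum is also at most $K2^{-r|\mathcal J|}$. By the Chernoff bound, the sum exceeds $N^2K2^{-r|\mathcal J|}$ with probability at most $e^{e-1-N^2}$.

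There are only $2^{O(N)}$ point masses to consider. We hash the coordinates one at a time and take a union bound. With probability tending to one, every fully hashed $\mu_\Theta$ has point masses at most $N^{2u}2^{-r|\Theta|}$. Fix hashes that have this property and also give vanishing false rejection rates.

*Step 3: The attack.* Give the adversary the helper string of device $j$ as well. The adversary can then run the decoder, so a successful attack yields a correct guess of the tag. For each $\Theta\ni j$, a guessing rule is correct on $2^{r|\Theta|-t}$ of the possible tuples of hash values. Therefore

$$P_{SA}(j)\le2^uN^{2u}2^{-t}+2^ue^{-\kappa N}.$$

For $u\ge\Delta/\kappa$, this gives $T_u\ge(\Delta-3\zeta)/k$. Letting $\zeta\to0$ completes the proof. $\blacksquare$

## Appendix E: Proof of Theorem 3

With a common sensor, $\rho=\delta^2$. Put $\gamma=\rho/(1-\rho)$. Let $m\to\infty$ through powers of two, and take $k=\lfloor m\gamma/s\rfloor\le m$. The features (4) are independent given the block $X$ of $\mathbf A_0$. Lemma 2 therefore gives

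$$kT_\infty\ge I(X;U_1,\dots,U_m)-\sum_{i=1}^m\big[H(U_i\mid B)-H(U_i\mid X)\big]. \tag{E.1}$$

Let $Z_l=\sum_ih_{il}U_i$. Given $X$, this is a sum of $mk$ independent signs. Its variance is $mk(1-\rho)$ and, since the columns are orthogonal, its mean is $m\delta X_l$. By the Berry–Esseen theorem, $\big(X_l,\,Z_l/\sqrt{mk(1-\rho)}\big)$ converges in law to $(X_l,\sqrt s\,X_l+Z)$, uniformly in $l$. The $X_l$ are independent, and mutual information is lower semicontinuous. Hence

$$I(X;U_1,\dots,U_m)\ge\sum_lI(X_l;Z_l)\ge k\,(J(s)-o(1)).$$

For the remaining terms, let $S$ be a sum of independent Bernoulli variables, with mean $\mu$ and variance $v$. The local limit theorem [19] states that

$$\sqrt v\,\Pr[S=z]=\Phi'\big((z-\mu)/\sqrt v\big)+O(v^{-1/2})$$

for all integers $z$, with an absolute constant. In the sum $H(S)-\frac12\log v=-\sum_z\Pr[S=z]\log(\sqrt v\Pr[S=z])$, every term is thus nonnegative for large $v$. Restricting the sum to $|z-\mu|\le L\sqrt v$ and letting $v$ and then $L$ grow gives $H(S)\ge\frac12\log(2\pi ev)-o(1)$. In the other direction, $H(S)\le\frac12\log\big(2\pi e(v+\frac1{12})\big)$ [20].

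The variable $(U_i+k)/2$ is such a sum. It has $v=k(1-\rho)/4$ given $X$, and $v=k(1-\rho^2)/4$ given $B$. Therefore

$$H(U_i\mid B)-H(U_i\mid X)\le\tfrac12\log(1+\rho)+o(1).$$

Since $m/k\to s/\gamma$, (E.1) yields (6).

For the last assertion take $s=1$, which is allowed for $\rho\le1/2$. We use the standard value $J(1)=0.48594\ldots$

| $p$ | Right side of (6) | $1-h_b(p)$ |
|---|---|---|
| $0.25$ | $>0.1934$ | $<0.1888$ |
| $0.30$ | $>0.1218$ | $<0.1188$ |

The functions $1-\rho$ and $\rho^{-1}\ln(1+\rho)=\int_0^1(1+t\rho)^{-1}dt$ are positive, decreasing and convex, so their product is convex. The function $1-h_b(p)$ is also convex in $\rho$. The difference between the two columns is thus concave in $\rho$, and it exceeds $0.003$ on the whole interval. $\blacksquare$

## Appendix F: Proof of Theorem 4

*The law of the biometric.* Let $Q$ be the uniform law on all $r$-tuples $(x_1,\dots,x_r)$, and let $\chi$ be a nontrivial additive character of $\mathbb F_q$. For an array $M=(\mu_{ab},\nu_{ab})_{a<b}$ over $\mathbb F_q$, put

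$$\chi_M=\chi\Big(\sum_{a<b}\sum_k(\mu_{ab}+k\nu_{ab})\,\omega\big(x_a^{(k)},x_b^{(k)}\big)\Big).$$

There are $q^{r(r-1)}$ arrays, and $\sum_M\chi_M=q^{r(r-1)}\mathbf 1_\Omega$. Thus $\mathbf A_0$ has density $f=Z^{-1}\sum_M\chi_M$ with respect to $Q$, where $Z=\sum_M\mathbb E_Q\chi_M$.

Say that $M$ *involves* the segment $x_a^{(k)}$ if that segment appears in $\chi_M$ with a nonzero coefficient. In that case, the average of $\chi_M$ over this segment is zero unless a fixed nontrivial linear combination of the $x_b^{(k)}$, $b\ne a$, vanishes. The latter event has probability $q^{-2D}$ under $Q$. Hence, if $\mathcal F$ is a collection of segments that omits one involved in $M$,

$$\mathbb E_Q\big|\mathbb E_Q[\chi_M\mid\mathcal F]\big|\le q^{-2D}. \tag{F.1}$$

Put $\xi=q^{r(r-1)-2D}=q^{-r^2-r}$. Every nonzero $M$ involves some segment, so $|Z-1|\le\xi$.

The set $\Omega$ is invariant under invertible linear recombination of $x_1,\dots,x_r$. Therefore, given that their coefficient vectors are linearly independent, any $i\le u$ measurements have the law of $(x_1,\dots,x_i)$. Since $r=u+1$, linear independence fails with probability $O(q^{-2})$.

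*Successful attack and false rejection.* Let $\mathcal F$ consist of all $x_a^{(k)}$ with $k\ne a$. If $M\ne0$, choose $a<b$ with $(\mu_{ab},\nu_{ab})\ne(0,0)$. The expression $\mu_{ab}+k\nu_{ab}$ vanishes for at most one $k$. Hence $M$ involves $x_a^{(a)}$ or $x_b^{(b)}$, and (F.1) applies. The law of $\mathcal F$ is therefore within $O(\xi)$ of uniform in total variation.

It follows that $(V_1,\dots,V_u)$ is within $O(q^{-2})$ of a tuple of independent uniform vectors. If $d$ is nonzero outside its $j$th segment, the left side of (5) is a nonzero linear form in $V_j$. Thus $P_{SA}(j)\le1/q+O(q^{-2})$.

A legitimate probe satisfies (5), because it is compatible with $\mathbf A_j$. With its $j$th segment deleted it has the law of $V_j$, so it is nonzero with probability $1-O(q^{-2})$. Thus $P_{FR}(j)\to0$.

*Mutual information.* Let $\bar f=\mathbb E_Q[f\mid x_1,x_2]$. Exactly $q^2$ arrays are supported on the pair $(1,2)$. Every other array involves a segment of some $x_a$ with $a\ge3$. By (F.1),

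$$\bar f\le(q^2+g)/Z\quad\text{for some }g\ge0\text{ with }\mathbb E_Qg\le\xi .$$

Also $\bar f\le q^{r(r-1)}/Z$ and $\mathbb E_Q\bar f=1$. By Jensen's inequality, the divergence of $(x_1,x_2)$ from the uniform law is at most

$$\log\mathbb E_Q\bar f^2\le\log\big(q^2/Z+q^{-2r}/Z^2\big)=2\log q+o(1).$$

Finally, $I(\mathbf A_1;\mathbf B)$ is at most the divergence of $(\mathbf A_1,\mathbf B)$ from the uniform law. By convexity, the case of linearly dependent coefficient vectors adds at most $O(q^{-2}\log q)$ to this divergence. Hence $I(\mathbf A_1;\mathbf B)\le2\log q+o(1)$. $\blacksquare$
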